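# A Sharp Additive Term for Risk-Aware Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing one independent set of a matroid to maximize the Conditional-Value-at-Risk (CVaR) of a random submodular utility. Zhou and Tokekar gave an algorithm whose loss depends on curvature and grows as $1/\alpha$ in the risk level $\alpha$. They left open whether the dependence on $\alpha$ can be removed. We give a polynomial-time algorithm with a smaller loss under no additional assumptions. When the total curvature of the auxiliary function is below one, the loss has an upper bound that does not involve $\alpha$. When curvature is bounded only on feasible sets, we show that the dependence is unavoidable. Our total-curvature bound also improves on the two bounds obtainable from the algorithms of Sviridenko, Vondrák and Ward. Under the hypothesis our analysis uses, it is matched by a query lower bound at every risk level and curvature.

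*Index Terms:* conditional value at risk, submodular maximization, matroids, curvature, query complexity.

## I. Introduction

A robot team often has to commit to a discrete plan before the uncertainty is resolved:

- *Monitoring:* sensors are placed before it is known which will fail.
- *Dispatch:* vehicles are assigned before travel times are known.

Such a plan is an independent set $S$ of a matroid $(\mathcal X,\mathcal I)$, and its utility $f(S,y)$ depends on a random scenario $y$. A risk-aware planner maximizes $\mathrm{CVaR}_\alpha$, the mean utility over the worst $\alpha$-fraction of scenarios. By [3], this amounts to maximizing

$$H(S,\tau)=\tau-\tfrac1\alpha\,\mathbb E[(\tau-f(S,y))_+]$$

over $S\in\mathcal I$ and $\tau\ge 0$. Let $(S^\star,\tau^\star)$ be an optimal pair, with value $\mathrm{OPT}$, and put

$$A=\mathrm{OPT}+\tau^\star\left(\tfrac1\alpha-1\right),\qquad B=\tau^\star-\mathrm{OPT}.$$

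Up to discretization and sampling errors, the Sequential Greedy Algorithm (SGA) of Zhou and Tokekar [1] attains

$$\mathrm{OPT}-\frac{c_{\mathcal I}}{1+c_{\mathcal I}}\,A,\tag{1}$$

where $c_{\mathcal I}$ is the curvature of $H$ over the matroid. Section III explains this form of their bound. It becomes vacuous for small $\alpha$, and [1] poses the removal of $\alpha$ as a problem for further work.

**Related work.** Maehara [4] ruled out purely multiplicative guarantees for a single set, under complexity assumptions. Such guarantees do exist for portfolios of sets [5]–[7].

For deterministic objectives of total curvature $c$ [8], Sviridenko, Vondrák and Ward [9] obtained two optimal ratios: $1-c/e$ for submodular maximization, and $1+\frac{c}{e(1-c)}$ for supermodular minimization. Applying these to $H(\cdot,\tau^\star)-H(\emptyset,\tau^\star)$ and to $\tau^\star-H(\cdot,\tau^\star)$ gives the loss

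$$\frac1e\,\min\Big\{cA,\ \frac{cB}{1-c}\Big\}.\tag{2}$$

We have not seen the second term noted for CVaR. It nevertheless follows from [9], so we treat (2) as a baseline to be beaten.

The expression $(1-\rho)^{1/\rho}$ in our bound appears in the measured continuous greedy algorithm of Feldman, Naor and Schwartz [10]. Filmus, Schwartz and Smal [11] obtained the ratio $1-(1-\rho)^{1/\rho}$ for choosing a $\rho$-fraction of the ground set, with matching hardness when $1/\rho$ is an integer. In those works $\rho$ describes the constraint. Here it describes the objective, and the matroid is arbitrary.

We borrow three techniques:

- ascent along a non-oblivious linear upper bound [12]–[14];
- giving a modular part extra weight in a greedy rule [15], [16];
- hiding an optimum by flattening a function near a diagonal [17], [18].

**Contributions.** For $P,Q>0$, define

$$\Psi(P,Q)=\min\{P,Q\}\,(1-\rho)^{1/\rho},\qquad \rho=\frac{\min\{P,Q\}}{P+Q}.$$

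Set $\Psi=0$ if either argument is zero, and $\Psi(P,\infty)=P/e$. For finite positive arguments, the factor $(1-\rho)^{1/\rho}$ lies in $[1/4,1/e)$.

- We achieve the loss $\Psi\big(cA,\frac{cB}{1-c}\big)$, which improves on (2) (Theorem 1). The main new step is a linear upper bound that uses both arguments at once (Lemma 2).
- We also achieve the loss $c_{\mathcal I}A/2$. Together, the two bounds strictly improve (1) whenever its loss is nonzero.
- We prove lower bounds for both losses (Theorem 2).

**Organization of the paper.** Sections II and III give the background and the problem. Section IV presents the algorithm and its guarantee, and Section V the lower bounds. Section VI discusses what remains open. Proofs are in the appendix.

## II. Background and Preliminaries

Write $n=|\mathcal X|$, $(z)_+=\max\{z,0\}$, and $h(s\mid S)=h(S\cup\{s\})-h(S)$. The indicator vector of $S$ is $\mathbf 1_S$.

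### A. Set functions and curvature

**Monotonicity and submodularity:** A function $h$ is monotone if its marginals $h(s\mid S)$ are nonnegative. It is submodular if $h(s\mid S)\ge h(s\mid S')$ whenever $S\subseteq S'$ and $s\notin S'$. The largest and smallest marginals of $s$ are then

$$m_s^+=h(s\mid\emptyset),\qquad m_s^-=h(s\mid\mathcal X\setminus\{s\}).$$

**Curvature:** Let $h$ be monotone and submodular. Its *total curvature* [8] is the least $c\in[0,1]$ with $m_s^-\ge(1-c)m_s^+$ for all $s$. Its *curvature over the matroid* [1] is the least $c_{\mathcal I}\in[0,1]$ with $h(s\mid S\setminus\{s\})\ge(1-c_{\mathcal I})m_s^+$ for all $s\in S\in\mathcal I$. Thus $c_{\mathcal I}\le c$.

**Distance from modularity:** For submodular $h$ and $O\subseteq\mathcal X$, define

$$P_h(O)=h(O)-h(\emptyset)-\sum_{s\in O}m_s^-,\qquad Q_h(O)=\sum_{s\notin O}m_s^+-\big(h(\mathcal X)-h(O)\big).$$

Both are nonnegative, and both vanish when $h$ is modular.

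### B. Relaxation and rounding

The multilinear extension of $h$ is $F(x)=\mathbb E[h(R)]$, where $R$ contains each $s$ independently with probability $x_s$. Let $\mathcal B$ be the convex hull of the indicator vectors of the bases. We use two known facts.

- Given $x\in\mathcal B$, randomized pipage rounding returns a base $S$ with $\mathbb E[h(S)]\ge F(x)$ for every submodular $h$. It takes polynomial time and does not evaluate $h$ [19].
- Euclidean projection onto $\mathcal B$ takes polynomial time, by the decomposition algorithm for separable convex minimization over a base polytope [20].

### C. Risk measure

We use the formula $\mathrm{CVaR}_\alpha(S)=\max_\tau H(S,\tau)$ for $\alpha\in(0,1]$ [3]. The function $H$ is $(1/\alpha)$-Lipschitz in $\tau$, and $H(S,\tau)\le\tau$. If $0\le f\le\Gamma$, the maximum is attained in $[0,\Gamma]$.

## III. Problem Formulation

**Problem 1.** Suppose $0\le f\le\Gamma$ and $f(\emptyset,y)=0$. Given samples of $y$, evaluations of $f$ and an independence oracle, maximize $H(S,\tau)$ over $S\in\mathcal I$ and $\tau\in[0,\Gamma]$.

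We distinguish two hypotheses.

- **(W)** $H(\cdot,\tau)$ is monotone and submodular for every $\tau$.
- **(S)** $f(\cdot,y)$ is monotone and submodular for every $y$.

The setting of [1] is (S). It implies (W), because $H(S,\tau)=\tau(1-\frac1\alpha)+\frac1\alpha\mathbb E[\min\{f(S,y),\tau\}]$ and truncation preserves monotone submodularity. Our algorithm needs only (W).

*Remark on (1).* Theorem 1 of [1] is printed with the algorithm's own threshold $\tau^G$ in the additive term, while the conference version [2] has $\Gamma$. Applying their Lemma 5 at the grid point just below $\tau^\star$ gives (1).

The form with $\tau^G$ can fail. Let $\mathcal X=\{1,2,3\}$, forbid choosing both $1$ and $2$, and take $\alpha=1/4$. Let $f$ equal $\mathbf 1[S\cap\{1,3\}\ne\emptyset]$ or $\mathbf 1[2\in S]$, each with probability $1/2$. If ties favor element $1$, greedy returns $\{1,3\}$, for which $H=-\tau$. Then $\tau^G=0$, although $\mathrm{OPT}=1$. We therefore compare against (1).

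## IV. Algorithm and Analysis

### A. Sequential Ascent Algorithm

Like SGA, the algorithm scans a grid of thresholds. It differs in how it builds candidate sets. Fix $\epsilon\in(0,\Gamma]$ and $\delta\in(0,1)$, and put

$$K=\Gamma/\alpha,\qquad \eta=\epsilon/(21n),\qquad J=\lceil K/\eta\rceil,\qquad \mathcal G=\{0,1/J,\dots,1\}.$$

*a) The oracle.* Draw $n_s=\lceil\frac{J^2}2\ln(2^{n+2}(J+1)/\delta)\rceil$ scenarios. Let $\hat H$ be $H$ with the expectation replaced by the sample mean. At threshold $\tau$, the subroutines below use $\hat h=\hat H(\cdot,\tau)$.

*b) Weighted greedy.* $\mathrm{Greedy}(\mu)$ starts from $S=\emptyset$. Until $S$ is a base, it adds a feasible element maximizing $\hat h(s\mid S)+\mu\,\hat h(s\mid\emptyset)$.

*c) The ascent direction.* Let $\varphi(x)=x(1-x)^{1/x}$, with $\varphi(0)=0$. Call $(a,b)$ *admissible* if $\varphi(x)\le ax+b(1-x)$ on $[0,1]$. This forces $a,b\ge0$. The tangent to $\varphi$ at $\rho$ has coefficients

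$$a(\rho)=\varphi(\rho)+(1-\rho)\varphi'(\rho),\qquad b(\rho)=\varphi(\rho)-\rho\varphi'(\rho).$$

For $x\in[0,1]^{\mathcal X}$, put

$$r_s=\frac{\varphi(x_s)}{x_s},\qquad r'_s=\frac{\varphi(x_s)}{1-x_s}.$$

These lie in $[0,1]$. By continuity, $(r_s,r_s')$ is $(1/e,0)$ at $x_s=0$ and $(0,1)$ at $x_s=1$. For $t\in(0,1]$, let $R_t$ contain each $s$ independently with probability

$$z_s(t)=\big(1-(1-x_s)\,t^{-x_s}\big)_+.$$

For a function $h$ and an admissible pair, define $V(x)=W+M+N$ by

$$
\begin{aligned}
W_s&=\int_{r_s}^1\mathbb E[h(s\mid R_t)]\,dt,\\
M_s&=\min\{r_s,a\}\,m_s^-+(r_s-a)_+\,m_s^+,\\
N_s&=\min\{r'_s,b\}\,m_s^++(r'_s-b)_+\,m_s^-.
\end{aligned}\tag{3}
$$

If only the reversed pair $(b,a)$ is admissible, set $V(x)=-V^\circ(\mathbf 1-x)$. Here $V^\circ$ is (3) for the function $h^\circ(S)=h(\mathcal X\setminus S)$ and the pair $(b,a)$.

The estimate $\hat V(x)$ uses $\hat h$ in place of $h$. It replaces the integral by $\mathbf 1[t>r_s]\,\hat h(s\mid R_t)$, for one uniform $t$ and one draw of $R_t$.

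*d) Ascent and rounding.* $\mathrm{Ascent}(a,b)$ starts at any $x^1\in\mathcal B$ and performs $J^2$ steps

$$x^{i+1}=\mathrm{Proj}_{\mathcal B}\Big(x^i+\frac{\hat V(x^i)}{3KJ}\Big).$$

It returns the pipage rounding of $x^i$ for a uniformly random $i\le J^2$.

> **Algorithm 1: Sequential Ascent Algorithm**
>
> 1. Draw the scenarios and set $\mathcal M=\emptyset$.
> 2. For each $\tau\in\Gamma\mathcal G$:
>    - For each $\mu\in\mathcal G$, add $(\mathrm{Greedy}(\mu),\tau)$ to $\mathcal M$.
>    - For each $\rho\in\mathcal G\cap[0,\frac12]$, run $\mathrm{Ascent}(a(\rho),b(\rho))$ and $\mathrm{Ascent}(b(\rho),a(\rho))$, each $\lceil(J+1)\ln(2/\delta)\rceil$ times. Add every resulting base, paired with $\tau$, to $\mathcal M$.
> 3. Return the pair $(\hat S,\hat\tau)\in\mathcal M$ that maximizes $\hat H$.

### B. Performance Analysis

We count real arithmetic operations, including powers and logarithms, at unit cost.

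**Theorem 1.** *Assume (W). Let $c$ be the total curvature of $H(\cdot,\tau^\star)$, and let $c_{\mathcal I}$ be its curvature over the matroid. With probability at least $1-\delta$,*

$$\mathrm{CVaR}_\alpha(\hat S)\ \ge\ H(\hat S,\hat\tau)\ \ge\ \mathrm{OPT}-\min\Big\{\Psi\Big(cA,\frac{cB}{1-c}\Big),\ \frac{c_{\mathcal I}}2A\Big\}-\epsilon,$$

*where the second argument of $\Psi$ is $\infty$ if $c=1$. The running time is polynomial in $n$, $\Gamma/(\alpha\epsilon)$ and $\log(1/\delta)$. The algorithm need not know either curvature.*

The loss is at most $\min\{1/e,\,c_{\mathcal I}/2\}A$. This coefficient is smaller than the one in (1) for every $c_{\mathcal I}>0$.

For $c<1$, the loss is also at most

$$\frac{c}{e(1-c)}\,(\tau^\star-\mathrm{OPT})\ \le\ \frac{c\,\Gamma}{e(1-c)},$$

however small $\alpha$ is. For example, take $\alpha=0.01$, $c=c_{\mathcal I}=0.1$ and $\tau^\star=1.5\,\mathrm{OPT}$. The loss in (1) exceeds $13\,\mathrm{OPT}$, while ours is below $0.021\,\mathrm{OPT}$.

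The improvement over (2) is strict whenever $0<c<1$ and $A,B>0$. It is proportionally largest when the two arguments of $\Psi$ agree, where $1/e$ becomes $1/4$.

The proof uses four lemmas. The first supplies admissible pairs.

**Lemma 1.** *For $\rho\in[0,\frac12]$, the pair $(a(\rho),b(\rho))$ is admissible, and both coordinates are $2$-Lipschitz in $\rho$. If $\rho=P/(P+Q)\le\frac12$, then $a(\rho)P+b(\rho)Q=\Psi(P,Q)$.*

The second bounds the value of every set by a linear function that can be estimated at $x$.

**Lemma 2.** *Let $h$ be submodular, not necessarily monotone, and let $(a,b)$ or $(b,a)$ be admissible. For all $x\in[0,1]^{\mathcal X}$ and $O\subseteq\mathcal X$,*

$$h(O)-aP_h(O)-bQ_h(O)\ \le\ F(x)+\langle V(x),\mathbf 1_O-x\rangle.$$

In the last two lemmas, $h$ is monotone submodular and $O$ is a base. We assume that $|\hat h-h|\le2\eta$ everywhere, and that each of $h$ and $\hat h$ takes values in an interval of length $K$.

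**Lemma 3.** *If $(a,b)$ or $(b,a)$ is admissible, the output $S$ of $\mathrm{Ascent}(a,b)$ satisfies*

$$\mathbb E[h(S)]\ge h(O)-aP_h(O)-bQ_h(O)-15n\eta.$$

**Lemma 4.** *If $0\le\mu\le1-c_{\mathcal I}$, the output $S$ of $\mathrm{Greedy}(\mu)$ satisfies*

$$h(S)\ge h(O)-\tfrac{1-\mu}2\big(h(O)-h(\emptyset)\big)-8n\eta.$$

The pairs $(1/e,0)$ and $(0,1/e)$ in Lemma 3 recover the two guarantees of [9]. The other tangents give the improvement.

## V. Lower Bounds

**Theorem 2.** *Fix rational $\alpha\in(0,1]$ and $v,c\in(0,1)$, and fix $\epsilon\in(0,v)$. Put $A=v+\frac1\alpha-1$, $B=1-v$ and $Q=\frac{cB}{1-c}$. Let $L$ be an entry of the following table.*

| Promise on $H(\cdot,\tau^\star)$ | Under (W) | Under (S) |
|---|---|---|
| total curvature at most $c$ | $\min\{\Psi(cA,Q),\,v\}$ | $\Psi(\min\{cA,v\},\,Q)$ |
| $c_{\mathcal I}\le c$, where $c\le\frac12$ | $\min\{cA/2,\,v\}$ | $\min\{cA/2,\,v/4\}$ |

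*There is $\gamma>0$ such that, for infinitely many $n$, some distribution over instances of the corresponding kind has the following properties. Every instance has $\Gamma=\tau^\star=1$ and $v-\epsilon\le\mathrm{OPT}\le v$. Every algorithm making at most $e^{\gamma n}$ evaluations of $f$ or $H$ returns, with probability at least $1-e^{-\gamma n}$, a set with*

$$\mathrm{CVaR}_\alpha(S)\le v-L+\epsilon.$$

No loss can exceed $\mathrm{OPT}$. Hence, under (W), the term $\Psi$ is optimal for all these parameters, and the term $c_{\mathcal I}A/2$ is optimal for $c_{\mathcal I}\le\frac12$.

Under (S), the term $\Psi$ remains exactly optimal when $cA\le\mathrm{OPT}$. For the other parameters, $\min\{\Psi,\mathrm{OPT}\}$ is within a factor $4$ of the lower bound. This factor tends to $1$ as $Q/\mathrm{OPT}\to0$, uniformly in $\alpha$.

The second row settles the question of [1] negatively for curvature over the matroid. Taking $c=\alpha/2$ and $v$ near $1$ forces a loss near $\Gamma/4$, even under (S). So no $\alpha$-free bound on the loss can tend to zero with $c_{\mathcal I}$.

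## VI. Conclusion and Discussion

The factor $1/\alpha$ can be removed when the total curvature of $H$ is below one. It cannot be removed when only the curvature on feasible sets is bounded. Under (W), $\Psi$ is the exact loss in terms of total curvature.

Two constants remain undetermined: the exact loss under (S) when the curvature times $A$ is large relative to $\mathrm{OPT}$, and the best coefficient for $\frac12<c_{\mathcal I}<1$. Algorithm 1 is also slower than SGA. If $c_{\mathcal I}$ is known, however, the bound $c_{\mathcal I}A/2$ needs only one greedy pass per threshold.

## Appendix: Proofs

### Proof of Lemma 1

On $[0,1)$, write $\varphi(x)=xe^{-\theta(x)}$, where

$$\theta(x)=-\frac{\ln(1-x)}x=\sum_{j\ge0}\frac{x^j}{j+1}.$$

Then $\theta\ge1$ and $0\le x\theta'=\frac1{1-x}-\theta\le\frac x{1-x}$. Also $2\theta'+x\theta''=(x\theta)''=(1-x)^{-2}$. Hence

$$\varphi''=e^{-\theta}\Big(x\theta'^2-\frac1{(1-x)^2}\Big)\in\Big[-\frac1{e(1-x)^2},\ 0\Big].$$

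So $\varphi$ is concave and lies below its tangent $a(\rho)x+b(\rho)(1-x)$.

The derivatives of $a$ and $b$ are $(1-\rho)\varphi''(\rho)$ and $-\rho\varphi''(\rho)$. On $[0,\frac12]$ their absolute values are at most $4/e<2$.

Finally, $a(\rho)\rho+b(\rho)(1-\rho)=\varphi(\rho)$. Multiplying by $P+Q$ gives the last claim. ∎

### Proof of Lemma 2

First let $(a,b)$ be admissible. Number the elements so that $r_1\le\dots\le r_n$. Then $X_t=\{s:r_s<t\}$ is a prefix for every $t$. Write $[j]=\{1,\dots,j\}$ and define

$$d_s=\begin{cases}h(s\mid O\cap[s-1]),&s\in O,\\ h(s\mid O\cup[s-1]),&s\notin O.\end{cases}$$

We have $m_s^-\le d_s\le m_s^+$, and telescoping gives

$$P_h(O)=\sum_{s\in O}(d_s-m_s^-),\qquad Q_h(O)=\sum_{s\notin O}(m_s^+-d_s).\tag{4}$$

*Step 1: an identity for $F(x)$.* The probability $z_s(t)$ vanishes for $0<t\le r_s$. For $t>r_s$ it satisfies $t\,z_s'(t)=x_s(1-z_s(t))$, and $z_s(1)=x_s$. By multilinearity, $(1-z_s(t))\,\partial_sF(z(t))=\mathbb E[h(s\mid R_t)]$. So, except at finitely many $t$,

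$$\frac d{dt}\big[tF(z(t))\big]=\mathbb E[h(R_t)]+\sum_{s\in X_t}x_s\,\mathbb E[h(s\mid R_t)].$$

The function $tF(z(t))$ is continuous and tends to zero as $t\to0$. Integration gives

$$F(x)=\int_0^1\mathbb E[h(R_t)]\,dt+\langle W,x\rangle.\tag{5}$$

For $0<x_s<1$, the identity $r_s^{x_s}=1-x_s$ also gives

$$\int_0^1z_s(t)\,dt=r_s^{1-x_s}-r_s=\frac{r_sx_s}{1-x_s}=r'_s.\tag{6}$$

The equality of the two ends of (6) is immediate for $x_s\in\{0,1\}$.

*Step 2: comparison with $O$.* For every set $R$, submodularity gives

$$h(R)+\sum_{s\in O\cap X_t}h(s\mid R)\ \ge\ h\big(R\cup(O\cap X_t)\big)\ \ge\ h(O\cap X_t)+\sum_{s\in R\setminus O}d_s.$$

For the second inequality, add the elements of $R\setminus O$ in increasing order. Each such $s$ is added to a subset of $O\cup[s-1]$.

Since $X_t$ is a prefix, $h(O\cap X_t)=h(O)-\sum_{s\in O\setminus X_t}d_s$. Put $R=R_t$, take expectations, and integrate over $t$. By (5) and (6),

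$$F(x)+\langle W,\mathbf 1_O-x\rangle\ \ge\ h(O)-\sum_{s\in O}r_sd_s+\sum_{s\notin O}r'_sd_s.\tag{7}$$

*Step 3: eliminating the unknown marginals.* From $d_s\in[m_s^-,m_s^+]$ we get

$$r_sd_s-a(d_s-m_s^-)\le M_s,\qquad r'_sd_s+b(m_s^+-d_s)\ge N_s.$$

Combining these with (4) and (7),

$$
\begin{aligned}
&h(O)-aP_h(O)-bQ_h(O)-F(x)-\langle W,\mathbf 1_O-x\rangle\\
&\qquad\le\sum_{s\in O}M_s-\sum_{s\notin O}N_s\\
&\qquad=\langle M+N,\mathbf 1_O-x\rangle+\sum_s\big(x_sM_s-(1-x_s)N_s\big).
\end{aligned}
$$

Write $\varphi_s=\varphi(x_s)=x_sr_s=(1-x_s)r'_s$. The term for $s$ in the last sum equals

$$(m_s^+-m_s^-)\Big(\varphi_s-\min\{\varphi_s,ax_s\}-\min\{\varphi_s,b(1-x_s)\}\Big).$$

This is nonpositive, because $a,b\ge0$ and $ax_s+b(1-x_s)\ge\varphi_s$. The lemma follows for admissible $(a,b)$.

*Step 4: the reversed pair.* The function $h^\circ(S)=h(\mathcal X\setminus S)$ is submodular, with largest marginals $-m_s^-$ and smallest marginals $-m_s^+$. Hence

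$$P_{h^\circ}(\mathcal X\setminus O)=Q_h(O),\qquad Q_{h^\circ}(\mathcal X\setminus O)=P_h(O).$$

Its multilinear extension at $\mathbf 1-x$ equals $F(x)$. Apply the case already proved to $h^\circ$, the pair $(b,a)$, the point $\mathbf 1-x$ and the set $\mathcal X\setminus O$. ∎

### Proof of Lemma 3

Each coordinate of $\hat V$ combines marginals of $\hat h$ with total absolute weight at most $3$. Each such marginal has absolute value at most $K$ and error at most $4\eta$. Therefore

$$\|\hat V(x^i)\|^2\le9K^2n,\qquad \big\|\mathbb E[\hat V(x^i)\mid x^i]-V(x^i)\big\|_\infty\le12\eta.$$

Put $\lambda=1/(3KJ)$. Projection does not increase the distance to $\mathbf 1_O\in\mathcal B$, so

$$\|x^{i+1}-\mathbf 1_O\|^2\le\|x^i-\mathbf 1_O\|^2-2\lambda\langle\hat V(x^i),\mathbf 1_O-x^i\rangle+9\lambda^2K^2n.$$

Summing and using $\|x^1-\mathbf 1_O\|^2\le n$ gives

$$\frac1{J^2}\sum_{i=1}^{J^2}\langle\hat V(x^i),\mathbf 1_O-x^i\rangle\le\frac{3Kn}J\le3n\eta.$$

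The expected average of $\langle V(x^i),\mathbf 1_O-x^i\rangle$ is thus at most $15n\eta$. Average Lemma 2 over the points $x^i$ and apply the rounding guarantee. ∎

### Proof of Lemma 4

Subtract a constant so that $h(\emptyset)=0$, and put $w(Z)=\sum_{s\in Z}m_s^+$. Let $s_i$ be the $i$-th chosen element and $S_i=\{s_1,\dots,s_i\}$.

We construct bases $Z_i\supseteq S_i$, starting from $Z_0=O$. If $s_i\in Z_{i-1}$, let $o_i=s_i$. Otherwise the circuit in $Z_{i-1}\cup\{s_i\}$ has an element $o_i$ outside the independent set $S_i$. In both cases put $Y_i=Z_{i-1}\setminus\{o_i\}$ and $Z_i=Y_i\cup\{s_i\}$. The last of these bases is $S$.

The element $o_i$ was a feasible choice at step $i$, and each greedy score has error at most $8\eta$. Since $S_{i-1}\subseteq Y_i$,

$$h(o_i\mid Y_i)+\mu m^+_{o_i}\le h(s_i\mid S_{i-1})+\mu m^+_{s_i}+16\eta.$$

Since $Z_i$ is independent, $h(s_i\mid Y_i)\ge\mu m^+_{s_i}$. Together these give

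$$(h+\mu w)(Z_i)-(h+\mu w)(Z_{i-1})\ge\mu m^+_{s_i}-h(s_i\mid S_{i-1})-16\eta.$$

On summing over $i$, the terms $\mu w(S)$ cancel, and

$$2h(S)\ge h(O)+\mu w(O)-16n\eta\ge(1+\mu)h(O)-16n\eta.\qquad∎$$

### Proof of Theorem 1

**Sampling and discretization.** Each summand of $\hat H(S,\tau)$ lies in an interval of length $K$. Apply Hoeffding's inequality and a union bound over the $2^n(J+1)$ pairs of a set and a grid threshold. With probability at least $1-\delta/2$, we have $|\hat H-H|\le\eta$ on all these pairs. Condition on this event.

Let $h=H(\cdot,\tau^\star)$. Extend $S^\star$ to a base $O$, so that $h(O)=\mathrm{OPT}$ by monotonicity. Let $\tau$ be the largest grid threshold not above $\tau^\star$. The grid spacing is at most $\alpha\eta$, so $\hat h=\hat H(\cdot,\tau)$ is within $2\eta$ of $h$. Thus Lemmas 3 and 4 apply. Every candidate $S$ generated at $\tau$ also satisfies

$$H(\hat S,\hat\tau)\ge\hat H(S,\tau)-\eta\ge h(S)-3\eta.\tag{8}$$

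**The bound with total curvature.** We have $h(O)-h(\emptyset)=A$ and

$$\sum_{s\in O}m_s^-\ge(1-c)\sum_{s\in O}m_s^+\ge(1-c)A.$$

Hence $P_h(O)\le cA$.

Next, $B'=h(\mathcal X)-h(O)$ is at most $B$, since $h\le\tau^\star$. It also satisfies

$$B'\ge\sum_{s\notin O}m_s^-\ge(1-c)\sum_{s\notin O}m_s^+.$$

Hence $Q_h(O)\le\frac{cB'}{1-c}\le\frac{cB}{1-c}$ when $c<1$.

By Lemma 1, some tangent pair $(a,b)$, possibly reversed, satisfies

$$aP_h(O)+bQ_h(O)\le\Psi^\star:=\Psi\big(cA,\tfrac{cB}{1-c}\big).$$

For $c=1$ we use $(a(0),b(0))=(1/e,0)$.

By (4), $P_h(O)+Q_h(O)\le nK$. Rounding the point of tangency down to $\mathcal G$ therefore costs at most $2nK/J\le2n\eta$. By Lemma 3, each run with the rounded pair has

$$\mathbb E[h(S)]\ge\mathrm{OPT}-\Psi^\star-17n\eta.$$

The range of $h$ has length at most $K$. So a run comes within $\eta$ of its mean, or exceeds it, with probability at least $\eta/(K+\eta)\ge1/(J+1)$. Some repetition does so with probability at least $1-\delta/2$. By (8), the loss is then at most $\Psi^\star+(17n+4)\eta\le\Psi^\star+\epsilon$.

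**The bound with curvature over the matroid.** Take the largest $\mu\in\mathcal G$ with $\mu\le1-c_{\mathcal I}$. Since $A\le K$, Lemma 4 and (8) bound the loss by

$$\tfrac12c_{\mathcal I}A+(8n+4)\eta\le\tfrac12c_{\mathcal I}A+\epsilon.$$

**Computational time.** There are $O(J^2)$ greedy runs and $O(J^3\log(2/\delta))$ ascent runs. An ascent run uses $J^2$ projections, $O(nJ^2)$ evaluations of $\hat H$, and one rounding. Each evaluation of $\hat H$ takes $n_s$ evaluations of $f$. Since $J=O(n\Gamma/(\alpha\epsilon))$, the total is polynomial. ∎

### Proof of Theorem 2

**Hiding a set.** Let $\rho\in(0,1)$ be rational. Let $G(p,q)$ be continuously differentiable on $[0,1]^2$, with the following properties:

1. $G(0,0)=0$, $G(1,0)=1$ and $\partial_pG(0,0)=1$.
2. Both partial derivatives are nonincreasing in both variables.
3. $(1-\rho)\,\partial_pG=\rho\,\partial_qG$ on the diagonal $p=q$.

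Fix a small $\beta>0$. Let $\sigma$ be $p-q$ clipped to $[-\beta,\beta]$, and define

$$\pi(p,q)=\big(p-(1-\rho)\sigma,\ q+\rho\sigma\big).$$

This map preserves $t=\rho p+(1-\rho)q$. It sends the strip $|p-q|\le\beta$ to the points $(t,t)$ and is a translation on each side of the strip. Its first coordinate is the median of $t$ and $p\pm(1-\rho)\beta$. Its second is the median of $t$ and $q\pm\rho\beta$. So $\pi$ is continuous, preserves the coordinatewise order, and maps the square into itself.

We have $\nabla(G\circ\pi)=(\nabla G)\circ\pi$. This is immediate outside the strip, and inside it follows from property 3. Thus $G\circ\pi$ is continuously differentiable and has property 2.

Take $n$ with $\ell=\rho n$ an integer, and use the uniform matroid of rank $\ell$. Choose a base $O$ uniformly at random and set

$$g(S)=(G\circ\pi)\Big(\frac{|S\cap O|}{\ell},\frac{|S\setminus O|}{n-\ell}\Big).$$

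Marginals of $g$ are integrals of partial derivatives of $G\circ\pi$. So $g$ is submodular, and its marginals are at most $1/\ell$. Moreover, $g(O)\to1$ as $\beta\to0$.

Fix a set $S$. By Hoeffding's inequality for sampling without replacement, its point $(p,q)$ lies in the strip except with probability $2e^{-2(1-\rho)^2\beta^2\ell}$. In the strip, $g(S)=G(|S|/n,|S|/n)$, which does not depend on $O$.

Now fix an algorithm's randomness and run it against these $O$-independent answers. We may extend its output to a base, since CVaR is monotone in the instances below. A union bound over its queries and its output gives the following, for small enough $\gamma$ and large $n$:

$$\text{after at most } e^{\gamma n}\text{ queries, } g(S)=G(\rho,\rho)\text{ with probability at least }1-e^{-\gamma n}.\tag{9}$$

In every instance below, the law of $y$ does not depend on $O$, and one query to $g$ answers one query to $f$ or $H$.

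**The function for total curvature.** Given a rational $P>0$, let $\rho=P/(P+Q)$ and $k=\max\{P/Q,\,Q/P\}$. Define

$$G(p,q)=\begin{cases}1-(1-p)(1-q)^k,&P\le Q,\\[2pt] p+q(1-p^k)/k,&P>Q.\end{cases}$$

The respective gradients are

$$\big((1-q)^k,\ k(1-p)(1-q)^{k-1}\big)\qquad\text{and}\qquad\big(1-qp^{k-1},\ (1-p^k)/k\big).$$

Since $k\ge1$, properties 1–3 hold. The gradients are nonnegative and $G(1,1)=1$, so $g$ is monotone with values in $[0,1]$. In both cases, substitution gives

$$P\,\big(1-G(\rho,\rho)\big)=\Psi(P,Q).\tag{10}$$

**First row, under (W).** Take $P=cA$ and put

$$\Lambda(S)=\alpha A\big(c\,g(S)+(1-c)|S|/\ell\big).$$

This function is monotone submodular with total curvature at most $c$, and $\Lambda(\mathcal X)=\alpha(A+B)=1$.

Let $y$ be uniform on $(0,1]$ and $f(S,y)=\mathbf 1[y\le\Lambda(S)]$. For every $\tau>0$, $H(\cdot,\tau)$ is an increasing affine function of $\Lambda$, so (W) and the curvature promise hold. For a base $S$,

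$$\mathrm{CVaR}_\alpha(S)=\Big(1-\frac{1-\Lambda(S)}\alpha\Big)_+=\big(v-P(1-g(S))\big)_+.$$

The threshold $1$ is optimal whenever this value is positive. For small $\beta$, the base $O$ shows that $\mathrm{OPT}\in[v-\epsilon,v]$. Equations (9) and (10) give the claim.

**First row, under (S).** Take $P=\min\{cA,v\}$, and add one element $s_0$ that belongs to every base. Use the following scenarios:

- with probability $\alpha P$, let $f=g$, ignoring $s_0$;
- for each original element $s$, with probability $\frac{\alpha P(1-c)}{c\ell}$, let $f=\mathbf 1[s\in S]$;
- with the remaining probability, let $f=\mathbf 1[s_0\in S]$.

The first two kinds have total probability $\alpha(P/c+B)\le1$, so this is a distribution. The marginals of $H(\cdot,1)$ for the original elements lie between $\frac{P(1-c)}{c\ell}$ and $\frac P{c\ell}$, and the marginal of $s_0$ is constant. So the total curvature is at most $c$.

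For a base, the scenarios of the unselected elements have total probability $\alpha B$. Hence $\Pr[f<1]\le\alpha(B+P)\le\alpha$, which makes the threshold $1$ optimal. It follows that

$$\mathrm{CVaR}_\alpha(S)=v-P(1-g(S)).$$

Again, small $\beta$ gives $\mathrm{OPT}\in[v-\epsilon,v]$, and (9) and (10) give the claim.

**The function for curvature over the matroid.** Take $\kappa\in(0,\frac12]$, a small rational $\rho\le\frac12$, and $k=(1-\rho)/\rho$. Define

$$G(p,q)=p+kq-\kappa\big(kpq+\tfrac12k(k-1)q^2\big).$$

Then $\partial_pG=1-\kappa kq$ and $\partial_qG/k=1-\kappa(p+(k-1)q)$. Properties 1–3 hold, and

$$G(\rho,\rho)=1-\kappa(1-\rho)/2.$$

Put $u=p+kq=|S|/\ell$, a quantity preserved by $\pi$. Both $\partial_pG$ and $\partial_qG/k$ are at least $1-\kappa u$, and $u-\kappa u^2/2\le G\le u$. Hence $g$ is monotone on sets of size at most $2\ell$. It is at least $1$ on sets of size $2\ell$, and at most $1$ on independent sets.

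Let $\bar g=\min\{g,1\}$ on sets of size at most $2\ell$, and $\bar g=1$ on larger sets. Its marginals are nonnegative and nonincreasing on sets of size below $2\ell$, and they vanish on all other sets. So $\bar g$ is monotone submodular. It agrees with $g$ on independent sets, and within those sets its marginals lie in $[(1-\kappa)/\ell,\,1/\ell]$.

**Second row, under (W).** Take $\kappa=c$, $y$ uniform on $(0,1]$, and $f(S,y)=\mathbf 1[y\le\alpha A\,\bar g(S)]$. As before, (W) holds, and now $c_{\mathcal I}\le c$. A base has

$$\mathrm{CVaR}_\alpha(S)=\big(v-A(1-g(S))\big)_+,$$

attained at the threshold $1$ when it is positive.

**Second row, under (S).** Take $\kappa=\min\{cA/v,\frac12\}$. Let $f=v\bar g$ with probability $\alpha$, and $f=\min\{1,|S|/\ell\}$ otherwise. Within independent sets, the marginals of $H(\cdot,1)$ lie in $[(A-v\kappa)/\ell,\,A/\ell]$, so $c_{\mathcal I}\le c$. A base has

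$$\mathrm{CVaR}_\alpha(S)=H(S,1)=v\,g(S).$$

In both cases of the second row, choose $\rho$ and then $\beta$ small enough. Then $\mathrm{OPT}\in[v-\epsilon,v]$, and (9) gives the claim. ∎
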